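# Multipliers and Solution Sets of Pseudomonotone Equilibrium Problems without Global Cyclicity

Claude

*Autonomous unpublished manuscript*

Let $f$ be an equilibrium bifunction on a Banach space, locally Lipschitz and pseudoconvex in its second variable, and let $T_f$ be its Clarke diagonal subdifferential. Castellani and Giuli proved that all solutions of the equilibrium problem have the same cone of multipliers if $f$ is upper sign continuous and cyclically pseudomonotone. We assume only that $f$ is upper sign continuous and pseudomonotone. We show that any two multipliers, with suitable nonnegative weights that are not both zero, interpolate linearly along the open segment joining their solutions. If $T_f$ provides a unique, nonzero multiplier at each solution, these multipliers are positive multiples of a single affine map. If $T_f$ has no feasible zero, the absence of cycles of length three near one solution suffices to recover all solutions from the multipliers of that one. In the differentiable case a symmetry condition at that point suffices instead. The absence of such cycles near each solution gives the full conclusion of Castellani and Giuli.

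*Keywords:* Equilibrium problem, pseudomonotone operator, diagonal subdifferential, multiplier, solution set

*Mathematics Subject Classification:* 47H05, 49J40, 90C33

## 1. Introduction

Let $\mathbb X$ be a real Banach space with dual $\mathbb X^*$, and let $C\subseteq\mathbb X$ be nonempty, closed and convex. For $f:\mathbb X\times\mathbb X\to\mathbb R$, the solution set of the equilibrium problem is

$$S=S(f,C)=\{x\in C: f(x,y)\ge 0\ \ \forall y\in C\}.$$

We work in the setting of Castellani and Giuli [7]. Thus, throughout the paper, $f(x,x)=0$ and $f(x,\cdot)$ is locally Lipschitz and $\partial^\circ$-pseudoconvex for every $x$, where $\partial^\circ$ is the Clarke subdifferential. The diagonal subdifferential operator is $T_f(x)=\partial^\circ f(x,\cdot)(x)$. Its enlargement $\widehat T_f$ is recalled in (4) below. Outside the set $Z(T_f)$ of zeros of $T_f$, it consists of the positive multiples of $T_f$. For $x\in C$ we call the elements of

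$$M(x)=\widehat T_f(x)\cap -N(x,C)$$

the *multipliers* at $x$, where $N(x,C)$ is the normal cone.

Mangasarian [17] and Burke and Ferris [5] showed that the multipliers of a convex program do not depend on the solution, so that one solution determines all the others. This was extended to pseudoconvex programs in [6], and then to equilibrium problems as follows.

**Theorem 1.1** ([7, Theorem 4.3])**.** *If $f$ is upper sign continuous and cyclically pseudomonotone, and $\bar x\in S$, then*

$$S=\{x\in C: M(x)=M(\bar x)\}.\tag{1}$$

The proof shows that $T_f$ is pseudomonotone$_*$, a global property studied in [9, 14, 15] in connection with cutting plane methods. The cyclic assumption keeps the problem close to a minimization problem. Indeed, by a recent theorem of De Pascale and Pegon [11], in a separable space it forces $T_f$ to be normal to the sublevel sets of a quasiconvex function.

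For maximal monotone operators on Hilbert spaces more is known. The set of pairs formed by a solution and a multiplier is always convex, by results of Passty [18] and of Eckstein and Svaiter [12]. It is a Cartesian product under paramonotonicity (see [1, Corollary 3.7 and Theorem 5.3]). Those proofs use the numerical inequalities given by monotonicity. Pseudomonotonicity gives only signs, and it survives multiplication of the operator by an arbitrary positive function. To our knowledge, no counterpart of the convexity theorem was known for it. The nearest rigidity result is the description by Bianchi, Hadjisavvas and Schaible [2] of the everywhere defined maps $T$ such that both $T$ and $-T$ are pseudomonotone.

In this paper we assume that $f$ is pseudomonotone and upper sign continuous, and we prove the following.

- Any two multipliers interpolate linearly along the open segment joining their solutions, after a choice of nonnegative weights, not both zero (Theorem 4.1). No cyclic assumption is needed.
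- If $T_f(x)\cap-N(x,C)$ is a single nonzero vector $m(x)$ at each solution, then $m=hA$ on $S$, with $h>0$ and $A$ affine (Theorem 4.4). Again no cyclic assumption is needed, and in $\mathbb R^n$ this description is exact (Example 4.5).
- If $T_f$ has no zero in $C$ and $f$ is 3-cyclically pseudomonotone near *one* solution $\bar x$, then $S=\{x\in C:M(x)\cap M(\bar x)\neq\emptyset\}$. For unique multipliers this is (1) (Theorem 5.1). If $T_f$ is single-valued near $\bar x$ and differentiable at $\bar x$, the local cyclic assumption can be replaced by a first order condition at $\bar x$, which is necessary and sufficient (Theorem 5.3).
- If $f$ is 3-cyclically pseudomonotone near each solution, then (1) holds with no restriction on zeros or multipliers (Corollary 5.2). This contains Theorem 1.1.

The main tool is a numerical inequality for four points, which holds for every pseudomonotone operator with convex domain (Theorem 2.1).

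We end with the notation and the known facts that we use. For $x\in K\subseteq\mathbb X$, let $N(x,K)=\{x^*:\langle x^*,y-x\rangle\le0\ \forall y\in K\}$. A locally Lipschitz function $\varphi$ is $\partial^\circ$-pseudoconvex if $\langle x^*,y-x\rangle\ge0$ for some $x^*\in\partial^\circ\varphi(x)$ implies $\varphi(y)\ge\varphi(x)$.

An operator $T:\mathbb X\rightrightarrows\mathbb X^*$ is *pseudomonotone* if all $(x,x^*),(y,y^*)$ in its graph $\operatorname{gph}T$ satisfy

$$\langle x^*,y-x\rangle\ge0\ \Rightarrow\ \langle y^*,y-x\rangle\ge0.\tag{2}$$

Exchanging the two pairs, one sees that they also satisfy

$$\langle x^*,y-x\rangle>0\ \Rightarrow\ \langle y^*,y-x\rangle>0.\tag{3}$$

The operator is *upper sign continuous* if $\sup_{x^*\in T(x)}\langle x^*,v\rangle\ge0$ whenever $\langle y^*,v\rangle\ge0$ for all $y^*\in T(x+tv)$ and $t\in(0,1)$. Following Hadjisavvas [13], we put $Z(T)=\{x:0\in T(x)\}$ and

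$$\widehat T(x)=\begin{cases}\bigcup_{r>0}rT(x),&x\notin Z(T),\\ N(x,L_{T,x}),&x\in Z(T),\end{cases}\tag{4}$$

where $L_{T,x}=\{y:\langle y^*,y-x\rangle=0\text{ for some }y^*\in T(y)\}$.

A *cycle of length $n$* for $f$ is a list $x_1,\dots,x_n,x_{n+1}=x_1$ such that $f(x_i,x_{i+1})\ge0$ for all $i$, with at least one strict inequality. The bifunction is *pseudomonotone* if it has no cycle of length two, and *cyclically pseudomonotone* if it has no cycle at all. It is *upper sign continuous* if $f(x,y)\ge0$ whenever $f(x+t(y-x),y)\ge0$ for all $t\in(0,1)$. The values of $T_f$ are nonempty, convex and weak\* compact.

**Theorem 1.2** ([7, Theorems 2.2, 2.4 and 3.5])**.** *A point $x\in C$ belongs to $S$ if and only if $T_f(x)\cap-N(x,C)\ne\emptyset$. If $f$ is pseudomonotone, so is $T_f$. If $f$ is upper sign continuous, so is $T_f$.*

## 2. A four-point inequality

Consider a closed quadrilateral $a,v,b,w$ and a monotone operator. On each side, the functional at the initial point takes a value $p_i$ no larger than the value $q_i$ of the functional at the final point. For a pseudomonotone operator these comparisons are lost, since each functional can be rescaled separately. The ratio $p_1p_2p_3p_4/q_1q_2q_3q_4$, however, is unaffected by rescaling. We show that it is at most one if the functionals at $a$ and $b$ vanish on the diagonal $b-a$.

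**Theorem 2.1.** *Let $T$ be pseudomonotone with convex domain. Let $(a,a^*)$, $(v,v^*)$, $(b,b^*)$, $(w,w^*)\in\operatorname{gph}T$ satisfy*

$$\langle a^*,b-a\rangle=\langle b^*,a-b\rangle=0,\tag{5}$$

*and suppose that the numbers*

$$p_1=\langle a^*,v-a\rangle,\quad p_2=\langle v^*,b-v\rangle,\quad p_3=\langle b^*,w-b\rangle,\quad p_4=\langle w^*,a-w\rangle$$

*are positive. Then the numbers*

$$q_1=\langle v^*,v-a\rangle,\quad q_2=\langle b^*,b-v\rangle,\quad q_3=\langle w^*,w-b\rangle,\quad q_4=\langle a^*,a-w\rangle$$

*are positive, and $p_1p_2p_3p_4\le q_1q_2q_3q_4$.*

**Proof.** The $q_i$ are positive by (3). Put

$$\rho=\frac{q_1}{p_2},\qquad \sigma=\frac{p_4}{q_3},\qquad \kappa=\frac{p_1p_3}{q_2q_4},$$

and suppose that the inequality fails, that is, $\rho/\sigma<\kappa$.

For points $P,Q$ of the domain and $r>0$, write $z_r=(P+rQ)/(1+r)$ and choose $z_r^*\in T(z_r)$. We shall find $P,Q$ and $0<r<s$ such that

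$$\langle z_r^*,z_r-P\rangle>0,\qquad\langle z_s^*,z_s-Q\rangle>0.\tag{6}$$

The vectors $z_r-P$, $z_s-z_r$ and $Q-z_s$ are positive multiples of $Q-P$. Hence (6) gives $\langle z_r^*,z_s-z_r\rangle>0>\langle z_s^*,z_s-z_r\rangle$, which contradicts (3).

*Case $\rho<\sigma$.* Choose $\rho<r<s<\sigma$ with $r/s<\kappa$, and then $c$ with $rq_4/p_1<c<sp_3/q_2$. For small $\varepsilon>0$ let

$$P=a+c\varepsilon(v-a),\qquad Q=b+\varepsilon(w-b).$$

Using (5) we obtain

$$\begin{aligned}(1+r)\langle a^*,z_r-a\rangle&=\varepsilon(cp_1-rq_4),&(1+r)\langle v^*,z_r-v\rangle&=rp_2-q_1+O(\varepsilon),\\(1+s)\langle b^*,z_s-b\rangle&=\varepsilon(sp_3-cq_2),&(1+s)\langle w^*,z_s-w\rangle&=p_4-sq_3+O(\varepsilon).\end{aligned}$$

All four numbers are positive for small $\varepsilon$. By (3), $z_r^*$ is positive on $z_r-a$ and $z_r-v$, while $z_s^*$ is positive on $z_s-b$ and $z_s-w$. Since $P\in[a,v]$ and $Q\in[b,w]$, (6) follows.

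*Case $\sigma\le\rho$.* Choose $0<r<\sigma\le\rho<s$ with $s/r<\kappa$, and then $c$ with $sq_2/p_3<c<rp_1/q_4$. This time let

$$P=a+c\varepsilon(w-a),\qquad Q=b+\varepsilon(v-b).$$

Then

$$\begin{aligned}(1+r)\langle a^*,z_r-a\rangle&=\varepsilon(rp_1-cq_4),&(1+r)\langle w^*,z_r-w\rangle&=p_4-rq_3+O(\varepsilon),\\(1+s)\langle b^*,z_s-b\rangle&=\varepsilon(cp_3-sq_2),&(1+s)\langle v^*,z_s-v\rangle&=sp_2-q_1+O(\varepsilon).\end{aligned}$$

Again these numbers are positive for small $\varepsilon$. Since $P\in[a,w]$ and $Q\in[b,v]$, (3) gives (6). $\square$

Equality holds for affine operators with skew linear part, because then $p_i=q_i$. The next example shows that the convexity of the domain cannot be dropped.

**Example 2.2.** Let $a,v,b,w\in\mathbb R^3$ be affinely independent. The functional at each point can be prescribed freely on the three edges leaving that point. Prescribe $p_i=2$, $q_i=1$, and the value $0$ on both diagonals. The resulting operator on four points is pseudomonotone and satisfies (5), but it violates the inequality.

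## 3. Interpolation properties of the diagonal subdifferential operator

From now on $f$ is pseudomonotone and upper sign continuous. We need a test for membership in $\widehat T_f$. It is a form of the D-maximality theorem of [13] (see also [4] and [7, Corollary 3.7]), and we include the short proof.

**Lemma 3.1.** *Let $x\in\mathbb X$ and $x^*\in\mathbb X^*$.*

(a) *$x\in Z(T_f)$ if and only if $\langle y^*,y-x\rangle\ge0$ for all $(y,y^*)\in\operatorname{gph}T_f$. In particular $Z(T_f)$ is closed and convex.*

(b) *Suppose that $x\notin Z(T_f)$, that $x^*\ne0$, and that $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$ for all $(y,y^*)\in\operatorname{gph}T_f$. Then $x^*\in\widehat T_f(x)$.*

(c) *$x^*\in\widehat T_f(x)$ if and only if (2) and (3) hold for all $(y,y^*)\in\operatorname{gph}T_f$. If $x^*\neq0$ or $x\in Z(T_f)$, then (3) alone suffices.*

**Proof.** (a) Necessity is (2) with $x^*=0$. Conversely, upper sign continuity gives $\max_{T_f(x)}\langle\cdot,v\rangle\ge0$ for every $v$, so $0\in T_f(x)$ by separation.

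(b) Otherwise $T_f(x)$ is disjoint from the closed ray generated by $x^*$. Separation gives $v\in\mathbb X$ with $\max_{T_f(x)}\langle\cdot,v\rangle<0\le\langle x^*,v\rangle$. Since $T_f(x)$ is bounded and $x^*\ne0$, a small perturbation of $v$ makes both inequalities strict. The hypothesis at the points $y=x+tv$ then contradicts upper sign continuity.

(c) Let $x\notin Z(T_f)$. Necessity follows from the pseudomonotonicity of $T_f$. Conversely, (2) and (a) exclude $x^*=0$, and for $x^*\ne0$ condition (3) allows us to apply (b). Now let $x\in Z(T_f)$. By (a), condition (2) always holds, and (3) says exactly that $\langle x^*,y-x\rangle\le0$ for $y\in L_{T_f,x}$. $\square$

It follows that $\widehat T_f$ contains $T_f$ and is pseudomonotone. Indeed, if one of two points is not a zero, (c) applies. If $x$ and $y$ are both zeros, then $y\in L_{T_f,x}$ and $x\in L_{T_f,y}$, which gives (2). Each set $\widehat T_f(x)$ is convex and stable under positive scaling, and it contains $0$ only if $x\in Z(T_f)$.

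Under cyclic pseudomonotonicity, (5) implies $a^*\in\widehat T_f(b)$ and $b^*\in\widehat T_f(a)$. This is the pseudomonotonicity$_*$ proved in [7, Corollary 4.2]. The next theorem replaces it when cycles are allowed. Given $a$ and $b$, we write $x_t=(1-t)a+tb$.

**Theorem 3.2.** *Let $f$ be pseudomonotone and upper sign continuous, and let $a^*\in\widehat T_f(a)$ and $b^*\in\widehat T_f(b)$ satisfy (5). Then at least one of the following holds:*

(i) *there is $\mu>0$ such that $(1-t)a^*+t\mu b^*\in\widehat T_f(x_t)$ for all $t\in[0,1]$;*

(ii) *$a^*\in\widehat T_f(x_t)$ for all $t\in[0,1)$, and also for $t=1$ if $b\notin Z(T_f)$;*

(iii) *$b^*\in\widehat T_f(x_t)$ for all $t\in(0,1]$, and also for $t=0$ if $a\notin Z(T_f)$.*

*If $a^*=0$ or $b^*=0$, then* (i) *holds.*

**Proof.** We use the notation of Theorem 2.1, which applies to $\widehat T_f$. Define

$$k=\sup\Big\{\frac{p_1p_2}{q_1q_2}:(v,v^*)\in\operatorname{gph}T_f,\ p_1,p_2>0\Big\},\qquad k'=\sup\Big\{\frac{p_3p_4}{q_3q_4}:(w,w^*)\in\operatorname{gph}T_f,\ p_3,p_4>0\Big\},$$

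with $\sup\emptyset=0$. All the $q_i$ occurring here are positive by (3), so both sets are empty if $a^*=0$ or $b^*=0$. By Theorem 2.1, either $k$ and $k'$ are finite and $kk'\le1$, or one of them is infinite and the set defining the other is empty.

For $(y,y^*)\in\operatorname{gph}T_f$ put

$$\alpha=\langle a^*,y-a\rangle,\quad\alpha'=\langle y^*,y-a\rangle,\quad\beta=\langle b^*,y-b\rangle,\quad\beta'=\langle y^*,y-b\rangle.$$

If $\alpha$ is nonnegative or positive, so is $\alpha'$, and likewise for $\beta$ and $\beta'$. By (5), $\langle a^*,y-x_t\rangle=\alpha$ and $\langle b^*,y-x_t\rangle=\beta$. We also set

$$\eta=\langle y^*,y-x_t\rangle=(1-t)\alpha'+t\beta'.$$

Suppose first that $k$ and $k'$ are finite, and choose $\mu>0$ with $k\le\mu$ and $k'\le1/\mu$. Fix $t\in(0,1)$ and let $\xi=(1-t)\alpha+t\mu\beta$. By Lemma 3.1(c), statement (i) follows if we show that $\xi\ge0$ implies $\eta\ge0$, and that $\xi>0$ implies $\eta>0$.

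If $\alpha',\beta'\ge0$, this is clear, because $\xi>0$ forces $\alpha>0$ or $\beta>0$. Let $\beta'<0$ and $\xi\ge0$. Then $\beta<0$, hence $\alpha>0$ and $\alpha'>0$. Thus $(y,y^*)$ is admissible in the definition of $k$, and

$$\frac{\alpha\beta'}{\alpha'\beta}\le\mu.$$

With $c=\alpha/\alpha'>0$, this reads $\mu\beta\le c\beta'$. Therefore $\xi\le c\eta$, which gives both implications. The case $\alpha'<0$ is symmetric and uses $k'\le1/\mu$.

Suppose next that $k'=\infty$. Then $a^*\ne0$ and the set defining $k$ is empty. So $\alpha>0$ implies both $\alpha'>0$ and $\beta'\ge0$. It therefore implies $\eta>0$ for $t<1$, and $\eta\ge0$ for $t=1$. Parts (c) and (b) of Lemma 3.1 give (ii). In the same way $k=\infty$ gives (iii). $\square$

None of the three alternatives can be omitted.

**Example 3.3.** Let $f(x,y)=\langle F(x),y-x\rangle$ with $F$ continuous and monotone, so that $T_f=F$. For $F(x)=(-x_2,x_1,1)$ on $\mathbb R^3$, with $a=0$, $b=(1,0,0)$, $a^*=F(a)$ and $b^*=F(b)$, only (i) holds.

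Now let $F(x)=(-x_2+\min\{x_1,0\},\,x_1+x_2)$ on $\mathbb R^2$, with $a=0$ and $b=(1,0)$. Then $L_{F,0}=[0,\infty)\times\{0\}$, so $a^*=(0,-1)$ belongs to $\widehat T_f(0)$. For $t>0$, the set $\widehat T_f(x_t)$ consists of the positive multiples of $b^*=(0,1)$. Thus only (iii) holds. After exchanging $a$ and $b$, only (ii) holds.

We also need a local version of pseudomonotonicity$_*$. It adapts to short, local cycles the result of Hadjisavvas and Schaible [14, Proposition 3.9] on which [7] relies.

**Definition 3.4.** The bifunction $f$ is *3-cyclically pseudomonotone on $U\subseteq\mathbb X$* if it has no cycle of length three contained in $U$.

**Theorem 3.5.** *Let $f$ be pseudomonotone, upper sign continuous, and 3-cyclically pseudomonotone on an open convex set $U$. If $a,b\in U$, and $a^*\in\widehat T_f(a)$, $b^*\in\widehat T_f(b)$ satisfy (5), then $a^*\in\widehat T_f(b)$ and $b^*\in\widehat T_f(a)$.*

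**Proof.** We first transfer the assumption to $T_f$, as in [7, Theorem 3.10]. Let $x^*\in T_f(x)$. If $\langle x^*,y-x\rangle\ge0$, then $f(x,y)\ge0$ by pseudoconvexity. If $\langle x^*,y-x\rangle>0$, then $f(x,y)>0$. Indeed, Lebourg's theorem [8] gives $f(x,y)=\langle u^*,y-x\rangle$ for some $u\in(x,y)$ and $u^*\in\partial^\circ f(x,\cdot)(u)$, and the subdifferential of a $\partial^\circ$-pseudoconvex function is pseudomonotone [19, Theorem 4.1]. Consequently:

(∗) there are no $x_i\in U$ and $x_i^*\in T_f(x_i)$, $i=1,2,3$, such that the three numbers $\langle x_i^*,x_{i+1}-x_i\rangle$, with $x_4=x_1$, are nonnegative and not all zero.

By symmetry it suffices to prove $a^*\in\widehat T_f(b)$. We check (2) and (3) for the pairs $(b,a^*)$ and $(y,y^*)\in\operatorname{gph}T_f$. It is enough to do so for $y\in U$. For general $y$, we apply the result at $b+\varepsilon(y-b)\in U$ and pass from that point to $y$ by pseudomonotonicity. We may also assume $b^*\in T_f(b)$, by rescaling $b^*$ or, if $b\in Z(T_f)$, replacing it by $0$.

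Suppose $a^*\in T_f(a)$. A failure of (2) or (3) means that $\langle a^*,y-a\rangle=\langle a^*,y-b\rangle$ and $\langle y^*,b-y\rangle$ are nonnegative and not both zero. Then the triple $b,a,y$ violates (∗). After rescaling, this settles the case $a\notin Z(T_f)$.

If $a\in Z(T_f)$, the previous paragraph applied to $0\in T_f(a)$ gives $b\in Z(T_f)$. So only (3) has to be checked. Suppose that $\langle a^*,y-a\rangle>0$ and $\langle y^*,b-y\rangle\ge0$. Take $u=(a+y)/2$ and $u^*\in T_f(u)$. Then $\langle u^*,y-u\rangle=\langle u^*,u-a\rangle>0$ by Lemma 3.1(c). The triple $b,u,y$, with the functionals $0,u^*,y^*$, violates (∗). $\square$

## 4. Structure of the multipliers

By Theorem 1.2 and (4),

$$S=\{x\in C:M(x)\ne\emptyset\}.\tag{7}$$

The following result describes how $M$ varies on $S$.

**Theorem 4.1.** *Let $f$ be pseudomonotone and upper sign continuous. Let $a,b\in S$, $a^*\in M(a)$ and $b^*\in M(b)$. Then (5) holds, and so do all the conclusions of Theorem 3.2 with $M$ in place of $\widehat T_f$. In particular, $S$ is convex, and there are $\lambda,\mu\ge0$, not both zero, such that*

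$$(1-t)\lambda a^*+t\mu b^*\in M\big((1-t)a+tb\big)\qquad\forall t\in(0,1).$$

**Proof.** We have $\langle a^*,b-a\rangle\ge0$ and $\langle b^*,a-b\rangle\ge0$, so the pseudomonotonicity of $\widehat T_f$ gives (5). For $y\in C$ it follows that $\langle a^*,y-x_t\rangle=\langle a^*,y-a\rangle\ge0$, and similarly for $b^*$. Hence every nonnegative combination of $a^*$ and $b^*$ lies in $-N(x_t,C)$. Now apply Theorem 3.2 and (7). $\square$

**Corollary 4.2.** *If in addition $C\cap Z(T_f)=\emptyset$, then $\bigcup_{x\in S}M(x)$ is a convex cone that does not contain $0$.*

**Proof.** A positive combination of $a^*$ and $b^*$ lies in some $M(x_t)$ in case (i), in $M(b)$ in case (ii), and in $M(a)$ in case (iii). No $M(x)$ contains $0$. $\square$

We say that the problem has *unique multipliers* if, for each $x\in S$, the set $T_f(x)\cap-N(x,C)$ is a single point $m(x)$. This holds, for example, if $f(x,\cdot)$ is strictly differentiable at $x$ for each solution $x$. We shall see that the weights on different segments can then be chosen consistently, apart from one degenerate case.

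We write $u\simeq v$ if $u=hv$ for some $h>0$. We use the exterior product $u\wedge v$, which vanishes exactly when $u$ and $v$ are linearly dependent. The next lemma belongs to elementary projective geometry. Its case (α) is the classical argument with cevians, used for a similar purpose in [3].

**Lemma 4.3.** *Let $K$ be a convex set, $E$ a real vector space, and $m:K\to E$ a map whose range is not contained in a one-dimensional subspace. Suppose that for all $a,b\in K$ there is $\mu>0$ such that*

$$m(x_t)\simeq(1-t)m(a)+t\mu\,m(b)\qquad\forall t\in[0,1].\tag{8}$$

*Then there is an affine map $A:K\to E$ with $m(x)\simeq A(x)$ for all $x\in K$.*

**Proof.** Let $G=\{(x,u):x\in K,\ u\simeq m(x)\}$. Call two elements of $G$ *linked* if the segment joining them lies in $G$. By (8), for every $(a,u)\in G$ and $b\in K$, some $(b,v)\in G$ is linked to $(a,u)$. Moreover, an element $(z,0)\in G$ is linked to every element of $G$.

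*Step 1: uniqueness.* Let $u\neq 0$, and suppose that $((1-t)u+tv)\wedge((1-t)u+tv')=0$ for all $t\in[0,1]$. Expanding gives $v\wedge v'=0$ and $u\wedge(v'-v)=0$. Therefore

$$v'=v\ \text{ if }v\notin\mathbb Ru,\qquad v'\in\mathbb Ru\ \text{ if }v=0.\tag{9}$$

In particular, the element $(b,v)$ linked to $(a,u)$ is unique when $m(a)$ and $m(b)$ are independent.

*Step 2: triangles.* Let $(a,u)$, with $u\ne0$, be linked to $(b,v)$ and to $(c,w)$. Assume that each of $v,w$ is either zero or independent of $u$. We claim that the convex hull of these three elements lies in $G$.

If $v=0$ or $w=0$, the corresponding vertex is linked to every point of the opposite side, and the claim follows. So assume that both are nonzero. On $\Delta=\{p=(s,t):s,t\ge0,\ s+t\le1\}$ define

$$x(p)=a+s(b-a)+t(c-a),\qquad B(p)=u+s(v-u)+t(w-u),\qquad n(p)=m(x(p)).$$

We know that $n\simeq B$ on the sides $s=0$ and $t=0$. Call $p$ *good* if $B(p)\wedge n(p)=0$.

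It suffices to find a nonempty open set of good points. Indeed, on any segment of $\Delta$, the map $n$ is a positive multiple of an affine map, whose exterior product with $B$ is a polynomial. If the segment starts in the open set, this polynomial vanishes identically. So all points are good. Given $p$, choose $(x(p),v')$ linked to $(a,u)$, and apply (9) to $B(p)$ and $v'$. This gives $B(p)\simeq n(p)$ if $B(p)\notin\mathbb Ru$. Starting from $(b,v)$, we get the same conclusion if $B(p)\notin\mathbb Rv$. In the remaining case $B(p)=0$, and (9) gives $n(p)\in\mathbb Ru\cap\mathbb Rv=\{0\}$.

To find the open set we distinguish three cases.

(α) The vectors $u,v,w$ are independent. An interior point $p$ lies on a segment from $(1,0)$ to a point $(0,t')$, and on a segment from $(0,1)$ to a point $(s',0)$, where $s',t'\in(0,1)$. Both $n(p)$ and $B(p)$ belong to the two distinct planes $\operatorname{span}\{v,B(0,t')\}$ and $\operatorname{span}\{w,B(s',0)\}$. Hence $p$ is good.

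In the other two cases $w=\alpha u+\beta v$ with $\beta\ne0$. With $e=v-u$ and $\gamma=\alpha+\beta-1$, we have

$$B(s,t)=(1+\gamma t)u+(s+\beta t)e.$$

(β) $\beta>0$. For small $\theta>0$, the line $s+\beta t=\theta(1+\gamma t)$ meets $\Delta$ in the chord joining $(\theta,0)$ to $(0,\theta/(\beta-\theta\gamma))$. On this chord $B$ is a multiple of $u+\theta e$. The same is true of $n$ at the endpoints, and hence on the whole chord by (8). These chords cover all points of $\Delta\setminus\{(0,0)\}$ close to $(0,0)$.

(γ) $\beta<0$. Take $\varepsilon\in(0,1)$ with $1+\gamma\varepsilon>0$. Let $(b_1,v_1)$ and $(c_1,w_1)$ be the values of $(x(\cdot),B(\cdot))$ at $(\varepsilon,0)$ and $(0,\varepsilon)$. Then

$$w_1=\beta v_1+(1+\gamma\varepsilon-\beta)u,$$

and the coefficient of $u$ is positive. Choose $\nu>0$ such that $(c_1,\nu w_1)$ is linked to $(b_1,v_1)$. The claim in case (β), with $(b_1,v_1)$ as first vertex, shows that the triangle with vertices $(b_1,v_1)$, $(a,u)$, $(c_1,\nu w_1)$ lies in $G$. Thus both $(c_1,\nu w_1)$ and $(c_1,w_1)$ are linked to $(a,u)$, and Step 1 gives $\nu=1$. Hence all points of $\Delta$ with $s+t\le\varepsilon$ are good.

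*Step 3: construction of $A$.* Choose two linked elements with independent second components, and let $I\subseteq G$ be the segment joining them. The second components of the elements of $I$ are pairwise independent. Call $(a,u)\in I$ *admissible* for $x\in K$ if $m(x)$ is zero or independent of $u$. At most one element of $I$ is not admissible for a given $x$.

Let $A(x)$ be the unique vector such that $(x,A(x))$ is linked to a chosen admissible element. By Step 2, $(x,A(x))$ is then linked to every element of $I$, so $A(x)$ does not depend on the choice. Finally, let $z=(1-t)x+ty$ with $t\in[0,1]$, and take $(a,u)\in I$ admissible for $x$, $y$ and $z$. By Step 2, the pair $(z,(1-t)A(x)+tA(y))$ lies in $G$ and is linked to $(a,u)$. Hence $A(z)=(1-t)A(x)+tA(y)$. $\square$

**Theorem 4.4.** *Let $f$ be pseudomonotone and upper sign continuous, and let the problem have unique multipliers $m(x)$, $x\in S$. Assume that $m$ does not vanish on $S$, or that $m(S)$ is not contained in a one-dimensional subspace. Then there are an affine map $A:S\to\mathbb X^*$ and a function $h:S\to(0,\infty)$ such that*

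$$m(x)=h(x)A(x)\qquad\forall x\in S.$$

Here "affine" is meant in the algebraic sense.

**Proof.** Let $Z=C\cap Z(T_f)=\{x\in S:m(x)=0\}$, which is closed and convex. For $x\in S\setminus Z$, the set $M(x)$ consists of the positive multiples of $m(x)$.

For $a,b\in S$, alternative (i) of Theorem 4.1 holds for $m(a)$ and $m(b)$. This is part of the theorem if one of them is zero. If both are nonzero, (ii) or (iii) gives $m(a)\simeq m(b)$ and $m(a)\in M(x_t)$ for all $t$, which implies (i). So there is $\mu>0$ such that

$$m(x_t)\simeq B(t):=(1-t)m(a)+t\mu\,m(b)\quad\text{whenever }x_t\notin Z.\tag{10}$$

Let $Z=\emptyset$. If $m(S)$ lies in a one-dimensional subspace, all its elements are positively proportional by Corollary 4.2, and we take $A$ constant. Otherwise Lemma 4.3 applies.

Now let $Z\neq\emptyset$, so that $m(S)$ is not contained in a one-dimensional subspace. To apply Lemma 4.3, we must show that $B(t)=0$ whenever $x_t\in Z$. We use three observations.

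(O1) If $z\in Z$, $x\in S$ and $y\in[z,x]\setminus Z$, then $m(y)\simeq m(x)$. This is a case of (10).

(O2) If $m(a)$ and $m(b)$ are independent, then $[a,b]\cap Z=\emptyset$. Otherwise, for $t<1$ close to $1$, we would have $x_t\notin Z$ and $m(x_t)\simeq m(b)$ by (O1), contrary to (10). It follows from (10) that $m$ takes independent values at any two distinct points of $[a,b]$.

(O3) If $b\in S$ lies on the line through two distinct points $z_1,z_2\in Z$, then $b\in Z$. Suppose not. Since $Z$ is convex, we may write $z_2=(1-\tau)z_1+\tau b$ with $\tau\in(0,1)$. Choose $c\in S$ with $m(c)$ independent of $m(b)$. For small $\varepsilon>0$, the point $y=(1-2\varepsilon)b+\varepsilon c+\varepsilon z_2$ is not in $Z$. For $i=1,2$ it belongs to $[z_i,\,b+s_i(c-b)]$, where

$$s_1=\frac{\varepsilon}{1-\varepsilon+\varepsilon\tau},\qquad s_2=\frac{\varepsilon}{1-\varepsilon}.$$

By (O1), $m$ takes proportional values at two distinct points of $[b,c]$. This contradicts (O2).

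Suppose now that $x_t\in Z$ and $B(t)\ne0$. Then $t\in(0,1)$, and $a,b$ are not both in $Z$. By (O3), $x_t$ is the only zero in $[a,b]$. By (O2), the nonzero vectors $m(a)$ and $m(b)$ are proportional. By (10), $B$ does not vanish on $[0,1]$, so $m(a)\simeq m(b)$.

Choose $c\in S$ with $m(c)$ independent of $m(b)$, and take $y\in(x_t,c)\setminus Z$. By (O1), $m(y)\simeq m(c)$. On the other hand, $y\in(a,u)$ for some $u\in(b,c)$. By (10) and (O2), $m(y)$ is a combination of $m(a)$, $m(b)$ and $m(c)$ with positive coefficients. It is therefore not a multiple of $m(c)$, a contradiction. $\square$

The first example below shows that in $\mathbb R^n$ the pair $(h,A)$ is subject to no restriction other than (5). The second shows that the case excluded in Theorem 4.4 is a true exception.

**Example 4.5.** Let $C\subseteq\mathbb R^n$ be closed and convex, with $0\in C$ after a translation. Let $A(x)=u+Lx$ satisfy $\langle A(x),y-x\rangle=0$ for $x,y\in C$, and let $h:\mathbb R^n\to(0,\infty)$ be arbitrary. Denote by $P$ the orthogonal projection onto $V=\operatorname{span}C$. Then $u\in V^\perp$ and $L(V)\subseteq V^\perp$. Hence

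$$F(x)=u+LPx-PL^{\mathsf T}x$$

agrees with $A$ on $C$ and has skew linear part. The bifunction $f(x,y)=h(x)\langle F(x),y-x\rangle$ is pseudomonotone and upper sign continuous. It has $S=C$ and $m=hA$.

**Example 4.6.** Let $g(s)=\operatorname{sgn}(s)\max\{|s|-1,0\}$. On $\mathbb R^2$ define

$$F(x)=(-x_2,\ x_1+\operatorname{sgn}x_2)\ \text{ if }x_2\ne0,\qquad F(x_1,0)=(0,g(x_1)).$$

The map $F$ is monotone, being a selection of the sum of a rotation and the subdifferential of $x\mapsto|x_2|$. Moreover, $F/\|F\|$ is continuous on the open set where $F\ne0$. So $f(x,y)=\langle F(x),y-x\rangle$ is pseudomonotone and upper sign continuous. For $C=\mathbb R\times\{0\}$ we have $S=C$, and $m$ vanishes exactly on $[-1,1]\times\{0\}$. Thus $m$ is not a positive multiple of an affine map.

When the multipliers are not unique, the weights in Theorem 4.1 are chosen separately for each pair. We do not claim that they can be chosen consistently on all of $S$.

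## 5. Characterization of the solution set by local conditions

Theorem 4.1 carries information from a neighborhood of one solution to the entire solution set.

**Theorem 5.1.** *Let $f$ be pseudomonotone and upper sign continuous, and let $\bar x\in S$. Assume that $f$ is 3-cyclically pseudomonotone on some neighborhood of $\bar x$.*

(a) *$M(x)=M(\bar x)$ for all $x\in S$ close to $\bar x$.*

(b) *If $C\cap Z(T_f)=\emptyset$, or if $\bar x\in Z(T_f)$, then*

$$S=\{x\in C:M(x)\cap M(\bar x)\ne\emptyset\}.\tag{11}$$

(c) *If $C\cap Z(T_f)=\emptyset$ and the multipliers are unique, then (1) holds.*

**Proof.** (a) Let $x\in S$ lie in an open ball around $\bar x$ on which $f$ is 3-cyclically pseudomonotone. By Theorem 4.1, any multipliers at $x$ and $\bar x$ satisfy (5). They therefore belong to both $-N(x,C)$ and $-N(\bar x,C)$. By Theorem 3.5, they also belong to both $\widehat T_f(x)$ and $\widehat T_f(\bar x)$.

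(b) The inclusion $\supseteq$ follows from (7). For the other one, let $a=\bar x$, $b\in S$ and $b^*\in M(b)$. By (a), $M(x_t)=M(\bar x)$ for small $t>0$.

If $\bar x\in Z(T_f)$, apply Theorem 4.1 with $a^*=0$. Alternative (i) gives $b^*\in M(x_t)$ for all $t\in(0,1]$, so $b^*\in M(\bar x)$.

Now let $C\cap Z(T_f)=\emptyset$. We may suppose $b^*\notin M(\bar x)$. Fix $a_0^*\in M(\bar x)$. By Corollary 4.2, the segment $[a_0^*,b^*]$ does not contain $0$. The cone $M(\bar x)\cup\{0\}$ is closed and convex, since it is generated by a weak\* compact convex set that does not contain $0$. Hence

$$M(\bar x)\cap[a_0^*,b^*]=[a_0^*,a^*]\quad\text{for some }a^*\ne b^*.$$

Apply Theorem 4.1 to $a^*$ and $b^*$. Alternative (iii) would give $b^*\in M(\bar x)$. Alternative (i) would give $(1-t)a^*+t\mu b^*\in M(\bar x)$ for small $t>0$, and after rescaling a point of $(a^*,b^*)$ would lie in $M(\bar x)$. Both are impossible. So (ii) holds, and $a^*\in M(b)\cap M(\bar x)$.

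(c) For $x\in S$, the sets $M(x)$ and $M(\bar x)$ are open rays from the origin. They meet by (b), so they coincide. The reverse inclusion follows from (7). $\square$

**Corollary 5.2.** *Let $f$ be pseudomonotone and upper sign continuous. If each solution has a neighborhood on which $f$ is 3-cyclically pseudomonotone, then (1) holds for every $\bar x\in S$.*

**Proof.** By Theorem 5.1(a), $M$ is locally constant on the convex set $S$, hence constant on $S$. The conclusion follows from (7). $\square$

A cyclically pseudomonotone bifunction has no cycles of length two or three, so Theorem 1.1 is a special case of Corollary 5.2. In the differentiable case, one derivative at one point decides whether (11) holds.

**Theorem 5.3.** *Let $f$ be pseudomonotone and upper sign continuous, let $C\cap Z(T_f)=\emptyset$, and let $\bar x\in S$. Suppose that $T_f(x)=\{F(x)\}$ near $\bar x$, and that $F$ has a Gâteaux derivative $J:\mathbb X\to\mathbb X^*$ at $\bar x$. Then (11) holds if and only if*

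$$J(x-\bar x)\in\mathbb R\,F(\bar x)\qquad\forall x\in S.\tag{12}$$

*Condition (12) is satisfied whenever*

$$\langle Ju,v\rangle=\langle Jv,u\rangle\qquad\forall u,v\in\ker F(\bar x).\tag{13}$$

*If the multipliers are unique, (11) can be replaced by (1).*

**Proof.** Put $a=\bar x$, $a^*=F(\bar x)\ne0$ and $H=\ker a^*$. The set $M(\bar x)$ consists of the positive multiples of $a^*$. So (11) means that $a^*\in M(b)$ for every $b\in S$. Fix $b\in S$ and let $v=b-\bar x$.

If (11) holds, then $F(x_t)\simeq a^*$ for small $t>0$, and so $Jv\in\mathbb Ra^*$.

Conversely, let $Jv\in\mathbb Ra^*$ and $b^*\in M(b)$. Alternatives (ii) and (iii) of Theorem 4.1 give $a^*\in M(b)$ at once. In case (i), for small $t>0$,

$$F(x_t)=h(t)\big((1-t)a^*+t\mu b^*\big),$$

where $h(t)\to1$ because $F(x_t)\to a^*\ne0$. For $u\in H$ we obtain

$$0=\langle Jv,u\rangle=\lim_{t\downarrow0}t^{-1}\langle F(x_t),u\rangle=\mu\langle b^*,u\rangle.$$

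Thus $b^*$ is a multiple of $a^*$. The factor is positive by Corollary 4.2, so $a^*\in M(b)$.

Assume now (13). For $u\in H$ and small $t>0$, (2) gives $\langle F(\bar x+tu),u\rangle\ge0$, whence $\langle Ju,u\rangle\ge0$. By (5), $v\in H$ and $\langle F(x_t),v\rangle=0$, whence $\langle Jv,v\rangle=0$. The Cauchy–Schwarz inequality for this symmetric nonnegative form shows that $Jv$ vanishes on $H$. This is (12).

The last assertion follows as in Theorem 5.1(c). $\square$

Condition (13), imposed at every point, is the classical integrability condition (see [10]). Here it is needed only at $\bar x$. The Cauchy–Schwarz step is familiar from first order criteria for paramonotonicity [16].

We close with two examples. The first shows that (11) cannot be strengthened to (1) in Theorem 5.1(b). It also shows that our results apply when $T_f$ is not pseudomonotone$_*$.

**Example 5.4.** Write $s_+=\max\{s,0\}$ and let

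$$\psi(s,r)=\max_{0\le q\le1}\big[qr-((s-q)_+)^2\big].$$

This function is continuous and convex in $r$. It is concave in $s$, because the expression in brackets is jointly concave in $(s,q)$. On $\mathbb R^3$ define

$$f(x,y)=\psi(x_1,y_2)-\psi(y_1,x_2)+y_3-x_3.$$

Then $f$ is continuous, convex in $y$, and satisfies $f(x,y)+f(y,x)=0$. The operator $T_f$ has no zeros. For $x_1,y_1<0$ we have $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi(x)=(x_2)_++x_3$, so $f$ has no cycles in the half-space $x_1<0$.

For $C=[-2,1]\times\{0\}\times\{0\}$ we find $S=C$ and

$$T_f(s,0,0)=\{0\}\times[s_+,1]\times\{1\},\qquad -2\le s\le1.$$

Theorem 5.1(b) applies at $\bar x=(-1,0,0)$, but $M(1,0,0)$ is strictly smaller than $M(\bar x)$. So (1) fails, $T_f$ is not pseudomonotone$_*$, and $f$ is not cyclically pseudomonotone. For the same $f$ and $C=[-2,-1]\times\{0\}\times\{0\}$, Corollary 5.2 applies while Theorem 1.1 does not.

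The second example shows that the assumption on zeros in Theorem 5.1(b) cannot be removed.

**Example 5.5.** Let $f(x,y)=x_1y_2-x_2y_1$ on $\mathbb R^2$, so that $T_f(x)=\{(-x_2,x_1)\}$. For $x_1,y_1>0$, the number $f(x,y)$ has the sign of $y_2/y_1-x_2/x_1$. Hence $f$ has no cycles near $\bar x=(1,0)$. For $C=\mathbb R\times\{0\}$ we have $S=C$, but $M(\bar x)$ and $M(-\bar x)$ are opposite open rays. Thus (11) fails. Here $0\in C\cap Z(T_f)$ and $\bar x\notin Z(T_f)$.
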